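# The Sharp Local Speed-Up from Momentum in Gradient Tracking on Compact Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian Momentum Tracking (RMTracking) is a distributed method on compact submanifolds that was reported to be $\frac1{1-\beta}$ times faster than gradient tracking, where $\beta$ is the momentum weight. We determine what momentum can gain in this scheme once all step-sizes are tuned. Our criterion is the worst-case local linear rate $\rho$ at a minimizer where the average Hessian is at least $\mu>0$, and the local Hessians have norm at most $L$ and may be indefinite. We allow any stable, linear, time-invariant momentum rule with finitely many buffers, common to all agents. On every fixed connected network, the best value of $1-\rho$ is
$$(c_\star+o(1))\,\frac{\delta_W\,\mu}{L}\quad(\mu\to0),\qquad c_\star=\frac12\Big(\frac{1+\sqrt5}{2}\Big)^{5/2}=1.665\ldots$$
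Here $\delta_W$ is an explicit network constant, equal to the spectral gap on vertex-transitive networks. For RMTracking, and for heavy-ball and Nesterov momentum, the constant is at most $1$. These limits hold already for leading-eigenvector problems. On rings of at least eight agents with weights $1/3$, gradient tracking without momentum attains the constant $1$. There the worst-case speed-up of RMTracking is at most $1+O(\mu/L)$, while that of the best rule tends to $c_\star$.

**Index Terms.** Distributed optimization, compact submanifold, gradient tracking, momentum, lower bounds.

## I. Introduction

When data are spread over a network, tasks such as principal component analysis take the form
$$\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_n\in\mathcal M, \tag{1}$$
where $\mathcal M$ is a compact submanifold and only agent $i$ knows $f_i$. Gradient tracking solves (1) with a constant step-size. Ref. [2] developed it on the Stiefel manifold, and Ref. [3] gave the projected version, DPRGT, on general compact submanifolds. Ref. [4] proved local linear convergence of a retraction-free variant.

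Following Euclidean methods [5], [6], Ref. [1] proposed RMTracking, which tracks a local momentum instead of the local gradient. It states a stationarity bound $\mathcal O(\frac{1-\beta}{\alpha K})$ after $K$ iterations for a small step-size $\alpha$, and it reports faster convergence on eigenvalue problems. It leaves better acceleration mechanisms to future work. Its comparison with gradient tracking is made at equal $\alpha$, whereas the effective step of RMTracking is $\alpha/(1-\beta)$. We ask how much of the gain survives tuning, and how much any other momentum rule could add. Table I gives the answer on a ring.

**Table I.** Worst-case local rates on a ring with $n\ge8$ and weights $1/3$, as $\kappa=L/\mu\to\infty$. The spectral gap is $\delta$.

| Momentum rule | Best $1-\rho$ | Speed-up |
|---|---|---|
| None (DPRGT) | $(1+O(1/\kappa))\,\delta/\kappa$ | $1$ |
| RMTracking | $\le\delta/(\kappa-2)$ | $\le1+O(1/\kappa)$ |
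| Heavy-ball, Nesterov | $(1+o(1))\,\delta/\kappa$ | $1+o(1)$ |
| Best linear time-invariant rule | $(c_\star+o(1))\,\delta/\kappa$ | $c_\star+o(1)$ |

Several limits on momentum are known. On smooth strongly convex functions, centralized heavy-ball does not accelerate [7], and Ref. [8] shows that it gains a factor of four. Those obstructions are global, and they vanish on quadratics. Ref. [9] shows that heavy-ball with delayed gradients has $1-\rho=O(1/\kappa)$ on quadratics. This applies to RMTracking, whose momentum lags by one step, but it has no network factor, and [9] removes the obstruction by changing the rule. On networks, Ref. [10] rules out acceleration over time-varying graphs. Ref. [11] computes worst-case rates of gradient tracking without momentum for strongly convex objectives.

Our obstruction has a different source: the local Hessians differ. It is present on a fixed network, arbitrarily close to the minimizer, and for every rule in our class. To our knowledge, neither this barrier nor its constant has been published. It is specific to the tracking scheme of [1]. Methods that mix each new gradient for many rounds before using it do accelerate [12], [13].

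Our starting point is the view of an optimal rate as a gain-margin problem, solved by the Schwarz–Pick lemma. The technique goes back to Tannenbaum [14]. It was brought to optimization in [15], [16], and to distributed optimization in [17]; see [18] for transfer functions of distributed methods. Our problem has two uncertain parameters, curvature and heterogeneity, and the momentum rule enters it quadratically. The golden ratio comes from their interaction.

### A. Contribution

All results concern local rates at nondegenerate minimizers, with possibly indefinite local Hessians.

1. On every fixed connected network, we find the best rate over all stable linear time-invariant rules with finitely many buffers, with its exact constant as $\mu\to0$ (Theorem 1). Any fixed positive heterogeneity forces $1-\rho=O(\mu)$, whereas a single agent can reach order $\sqrt\mu$.
2. For RMTracking, heavy-ball and Nesterov momentum, we show that the constant is at most $1$. Stability on all problems of our class also bounds $\alpha/(1-\beta)$ independently of $\beta$ (Theorem 2).
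3. We give non-asymptotic limits on vertex-transitive networks (Theorem 3). Under a spectral condition that covers the rings above, we prove a matching rate without momentum (Theorem 4).

### B. Notation

For $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$, we write $\hat\xi$ for the average and $\boldsymbol\xi_\perp=(\xi_i-\hat\xi)_i$ for the disagreement. Stacked vectors carry the inner product $\frac1n\sum_i\langle\xi_i,\xi_i'\rangle$, complexified when needed, and $n\times n$ matrices act on them blockwise. We put $\Omega_r=\{w\in\mathbb C:\operatorname{Re}w>-r\}$ and $a=(\sqrt5-1)/2$. Thus
$$1-a=a^2,\qquad 1+a=a^{-1},\qquad 2a-1=a^3,\qquad 4c_\star^2=a^{-5}.$$

## II. Preliminaries

### A. Compact Submanifold and Hessian Conditions

A *problem* consists of a smooth compact submanifold $\mathcal M$ of a Euclidean space, $C^2$ functions $f_1,\dots,f_n$, and a point $x^*\in\mathcal M$ with $\sum_i\operatorname{grad}f_i(x^*)=0$. The nearest-point projection is $\mathcal P_{\mathcal M}$. The Riemannian Hessian of $f_i$ at $x^*$ is $H_i$, and $\bar H=\frac1n\sum_iH_i$.

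**Definition 1.** Fix $L>0$ and $\zeta\in(0,\infty]$. The class $\mathcal F_\mu$ consists of all problems with
$$\|H_i\|\le L,\qquad \|H_i-\bar H\|\le\zeta,\qquad \bar H\succeq\mu I .$$
We set $\kappa=L/\mu$ and $\zeta_0=\min\{\zeta,L\}$.

The choice $\zeta=\infty$, used in the abstract and Table I, assumes no similarity between agents.

### B. Network Constant

**Assumption 1.** We have $n\ge2$, and $W$ is symmetric and doubly stochastic with second largest singular value $\sigma_2<1$.

This is assumed throughout. To cover $t$ consensus steps per iteration, replace $W$ by $W^t$. Let $D=I-W$, let $D^\dagger$ be its pseudoinverse, and let $\delta$ be its smallest positive eigenvalue. Define $\delta_W$ and $\tau$ by
$$\delta_W^{-1}=\max\Big\{\|D^\dagger\mathbf b\|:\ b_i\in\mathbb R^n,\ \|b_i\|\le1,\ \sum_ib_i=0\Big\},\qquad \tau=\frac{\delta_W}{\zeta_0}. \tag{2}$$
Since $n$ vectors span at most $n$ real dimensions, the bound $\|D^\dagger\mathbf b\|\le\delta_W^{-1}$ also holds for such vectors in any real or complex Euclidean space. The bound $\|D^\dagger\|=1/\delta$, and a test with a scaled eigenvector, give $\delta\le\delta_W\le\sqrt n\,\delta$.

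Call $W$ *vertex-transitive* if it is invariant under a transitive group of permutations of the agents. The projector onto the $\delta$-eigenspace of $D$ then has constant diagonal. Its normalized rows satisfy
$$\|b_i\|=1\ \text{ for all }i,\qquad D\mathbf b=\delta\mathbf b . \tag{3}$$
Hence $\delta_W=\delta$ in this case, and we take this $\mathbf b$ as the maximizer in (2).

## III. Distributed Momentum Algorithms over a Compact Submanifold

### A. Momentum Rules

A *rule* is a proper real rational function $G(z)=\sum_{j\ge0}c_jz^{-j}$ whose poles lie in the open unit disc. It includes the step-size. Each agent implements it by a minimal state-space realization, whose state $y_{i,k}$ is a finite list of buffers.

> **Algorithm 1: Tracking with rule $G$**
>
> Agent $i$ maintains $m_{i,k}=\sum_{j=0}^kc_j\operatorname{grad}f_i(x_{i,k-j})$ and starts from $s_{i,0}=m_{i,0}$. For $k=0,1,\dots$:
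>
> 1. $x_{i,k+1}=\mathcal P_{\mathcal M}\big(\sum_jW_{ij}x_{j,k}-\mathcal P_{T_{x_{i,k}}\mathcal M}(s_{i,k})\big)$.
> 2. $s_{i,k+1}=\sum_jW_{ij}s_{j,k}+m_{i,k+1}-m_{i,k}$.

The rule $G=\alpha$ gives DPRGT. The *classical rules* are
$$G(z)=\frac{\alpha N(z)}{z-\beta},\qquad \alpha>0,\quad 0\le\beta<1, \tag{4}$$
with $N=1$ (RMTracking), $N=z$ (heavy-ball) or $N=(1+\beta)z-\beta$ (Nesterov).

Ref. [1] starts the tracker at the local gradient, while its analysis takes $m_{i,0}=0$. The average of $\mathbf s-\mathbf m$ is conserved, so with that start a minimizer is in general not a fixed point. The choice $\mathbf s_0=\mathbf m_0$ removes this bias.

### B. Local Rate

The state of Algorithm 1 is $(\mathbf x,\mathbf y,\mathbf s-\mathbf m)$, where the last component has average zero. There is a fixed point with $x_i=x^*$, $m_i=G(1)\operatorname{grad}f_i(x^*)$ and $s_i=0$.

**Definition 2.** A rule has *rate* $\rho\in(0,1)$ on a problem if the following holds for every $\rho'>\rho$ and some constant $C$. Every trajectory starting at a sufficiently small distance $\epsilon$ from the fixed point satisfies $\|\mathbf x_k-\mathbf x^*\|\le C\epsilon\rho'^k$ for all $k$.

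Let $\gamma_{\rm all}(\mu)$ be the supremum of $1-\rho$ such that some rule has rate $\rho$ on all of $\mathcal F_\mu$. The rule may depend on $W,\mu,L,\zeta$. Define $\gamma_{\rm cl}(\mu)$ and $\gamma_{\rm gt}(\mu)$ likewise for classical rules and for positive constant rules. Then $\gamma_{\rm gt}\le\gamma_{\rm cl}\le\gamma_{\rm all}$.

## IV. Convergence Analysis

### A. Technical Lemmas

Write $u=z-1$ throughout. Split $\mathbf H=\operatorname{diag}(H_i)$ into average and disagreement blocks, and define
$$\mathbf H=\begin{pmatrix}\bar H&B^*\\B&H_\perp\end{pmatrix},\qquad
\Delta(z)=\begin{pmatrix}u+G\bar H&GB^*\\ uGB&(u+D)^2+uGH_\perp\end{pmatrix}.$$
Here $(B\xi)_i=(H_i-\bar H)\xi$. Let $\mathcal S$ consist of the poles of $G$ and the eigenvalues of $W$ other than $1$.

**Lemma 1.**
(i) A point $z\notin\mathcal S$ is an eigenvalue of the Jacobian at the fixed point if and only if $\Delta(z)$ is singular.
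(ii) If $\mathcal S$ and all such points lie in $|z|\le\rho<1$, then $G$ has rate $\rho$.
(iii) If $G$ has rate $\rho$, then $\Delta(z)$ is nonsingular for every $z\notin\mathcal S$ with $|z|>\rho$. In particular, $G(1)\neq0$.

*Proof.* The iteration is $C^1$ near the fixed point. The differential of $\mathcal P_{\mathcal M}$ at $x^*$ is the tangent projection. The variation of $\mathcal P_{T_x\mathcal M}$ contributes nothing, because $\mathbf s=0$ at the fixed point. The tangent part of the differential of $\operatorname{grad}f_i$ is $H_i$. Hence the tangent parts of the perturbations obey
$$\boldsymbol\xi_{k+1}=W\boldsymbol\xi_k-\mathbf s_k,\qquad(\mathbf s-\mathbf m)_{k+1}=W(\mathbf s-\mathbf m)_k-D\mathbf m_k,$$
where $\boldsymbol\xi$ is the perturbation of $\mathbf x$ and $\mathbf m$ is the response of $G$ to $\mathbf H\boldsymbol\xi$. The normal parts do not feed back, and their own eigenvalues lie in $\mathcal S$.

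In an eigenvector with eigenvalue $z\notin\mathcal S$, all components are determined by $\boldsymbol\xi$. In particular $\mathbf m=G\mathbf H\boldsymbol\xi$, $\hat s=\hat m$ and $(u+D)\mathbf s_\perp=u\mathbf m_\perp$. The remaining equation $(u+D)\boldsymbol\xi=-\mathbf s$ is then equivalent to $\Delta(z)\boldsymbol\xi=0$. This proves (i).

Under the hypothesis of (ii), the Jacobian has spectral radius at most $\rho$. For each $\rho'\in(\rho,1)$, the iteration is then locally a $\rho'$-contraction in a suitable norm.

For (iii), perturb only $\mathbf x_0$ and let $\epsilon\to0$ in Definition 2. This shows that $\Xi(z)=\sum_k\boldsymbol\xi_kz^{-k}$ converges for $|z|>\rho$. Transforming the recursions gives
$$\Delta(z)\,\Xi(z)=z\big(\hat\xi_0,\ (u+D)\boldsymbol\xi_{0,\perp}\big).$$
For $z\notin\mathcal S$ the right-hand sides span the whole space, so $\Delta(z)$ is onto. ∎

**Hard problems.** Let $\mathbf b$ attain the maximum in (2), and put
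$$E_i=\begin{pmatrix}0&b_i^\top\\b_i&0\end{pmatrix},\qquad C_i=\begin{pmatrix}L&0\\0&(L-h)I-\eta E_i\end{pmatrix}.$$
Let $\Pi(h,\eta)$ be the problem $f_i(x)=-\frac12x^\top C_ix$ on the unit sphere of $\mathbb R^{n+2}$, with $x^*$ the first basis vector. Its Hessians are $H_i=hI+\eta E_i$. If
$$h\ge\mu,\qquad\eta\ge0,\qquad h+\eta\le\zeta_0, \tag{5}$$
then $C_i\succeq0$ and $\Pi(h,\eta)\in\mathcal F_\mu$. This is a leading-eigenvector problem with eigengap $h$. All local gradients vanish at $x^*$, so the trajectories used in Lemma 1(iii) are those of Algorithm 1 with its stated initialization.

Let $\mathbf E=\operatorname{diag}(E_i)$. Let $\mathbf a_0$ have the first tangent basis vector in every block, and let $\mathbf a_1=\mathbf E\mathbf a_0=((0,b_i))_i$.

As $\mu\to0$, the rate is governed by the *profile* $p(w)=G(1+\tau\mu w)/\tau$.

**Definition 3.** A function $p$ is *$r$-admissible* if it is analytic and zero-free on $\Omega_r$, positive on $(-r,\infty)$, and satisfies on $\Omega_r$
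$$\frac{w}{p(w)}-\theta\,w\,p(w)\notin(-\infty,-1]\qquad\text{for all }\theta\in[0,1]. \tag{6}$$

**Lemma 2.** Let $r>0$. Suppose that, along a sequence $\mu\to0$, rules $G_\mu$ have rate $1-r\tau\mu$ on all problems $\Pi(h,\eta)$ satisfying (5). Then a subsequence of their profiles converges locally uniformly on $\Omega_r$ to an $r$-admissible function.

*Proof.* See Appendix A. ∎

We now solve the resulting extremal problem.

**Lemma 3.** For $r>0$, an $r$-admissible function exists if and only if $r\le c_\star$. For $r=c_\star$, one such function is
$$p_\star(w)=\frac{w}{Q},\qquad Q=-\frac12+c_\star(v-a)\sqrt{\frac{v+a^3}{v+1}},\qquad v=1+\frac w{c_\star}, \tag{7}$$
with the principal square root. It tends to $1$ as $w\to\infty$.

*Proof.* For an admissible $p$, put $v=1+w/r$, $Q=w/p$ and
$$\psi=\frac{wp}{1+Q}=\frac{w^2}{Q(1+Q)}.$$
By (6) with $\theta=0$, $Q$ omits $(-\infty,-1]$. Hence $\psi$ is analytic, and it vanishes at $w=0$. Condition (6) reads
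$$(1+Q)(1-\theta\psi)\notin(-\infty,0]. \tag{8}$$
So $\psi$ omits $[1,\infty)$. As a function of $v$, $\sqrt{1-\psi}$ therefore maps the right half-plane into itself and fixes $1$. The Schwarz–Pick lemma gives $1-\psi\le v^{-2}$ for $0<v<1$.

For these $v$ we have $-1<Q<0$, so $-\frac14\le Q(1+Q)<0$ and $-\psi\ge4w^2$. Consequently
$$4r^2(1-v)^2\le v^{-2}-1 . \tag{9}$$
At $v=a$ this says $4r^2\le\frac{1+a}{a^2(1-a)}=a^{-5}$, that is, $r\le c_\star$.

Conversely, define $Q$ by (7). The identity $(v-a)^2(v+a^3)=v^2(v-1)+a^5(v+1)$ gives
$$Q(1+Q)=c_\star^2\,\frac{v^2(v-1)}{v+1}.$$
At $v=1$ we have $Q>-\frac12$, so $Q=0$ there. On $\operatorname{Re}v>0$, this simple zero is thus the only zero of $Q$, and $1+Q$ has none. It follows that $p_\star$ is analytic and zero-free. It tends to $1$ at infinity and is real for $v>0$, hence positive there. Moreover, $\psi=1-v^{-2}$.

It remains to check (8). For $v>0$ both factors are positive. By symmetry, it suffices to consider $v$ in the open first quadrant. There $1-\theta\psi=1-\theta+\theta v^{-2}$ is nonzero with argument in $(-\pi,0]$, so we only need $\operatorname{Im}Q>0$. The function
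$$\arg\big(Q+\tfrac12\big)=\arg(v-a)+\tfrac12\big(\arg(v+a^3)-\arg(v+1)\big)$$
is positive, bounded and harmonic on the quadrant. Its boundary values are $\pi$ on $(0,a)$ and $0$ on $(a,\infty)$. At $v=\mathrm iy$, $y\ge0$, it equals
$$\pi-\arctan\frac ya+\frac12\Big(\arctan\frac y{a^3}-\arctan y\Big).$$
This is at most $\pi$, because $a^{-3}=2a^{-1}+1$ and $\arctan$ is subadditive on $[0,\infty)$. By the maximum principle for bounded harmonic functions, the argument lies in $(0,\pi)$ inside the quadrant. ∎

The function $p_\star$ is irrational, and its value at infinity may be too large for stability far from $z=1$. The next lemma corrects both defects at an arbitrarily small cost in $r$.

**Lemma 4.** Let $0<r<c_\star$ and $0<\varepsilon<1$. There is a real rational function $p$ with $0<p(\infty)<\varepsilon$ that has no zero or pole in the closed half-plane $\overline\Omega_r$ and satisfies (6) there.

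*Proof.* See Appendix B. ∎

### B. Main Results

**Theorem 1.** Fix $W$, $L$ and $\zeta\in(0,\infty]$. Then
$$\lim_{\mu\to0}\frac{\gamma_{\rm all}(\mu)}{\mu}=c_\star\,\frac{\delta_W}{\min\{\zeta,L\}} .$$
The limit is the same if $\mathcal F_\mu$ is replaced by the eigenvector problems satisfying (5).

*Proof.* See Appendix C. ∎

**Theorem 2.** Fix $W$, $L$ and $\zeta\in(0,\infty]$.
(i) The classical rules satisfy $\limsup_{\mu\to0}\gamma_{\rm cl}(\mu)/\mu\le\delta_W/\zeta_0$.
(ii) Fix a classical rule with $\alpha/(1-\beta)>\delta_W/\zeta_0$. For all small $\mu$, its Jacobian at the global minimizer $x^*$ of $\Pi(\mu,\zeta_0-\mu)$ has a real eigenvalue larger than $1$.

*Proof.* See Appendix D. ∎

By (ii), no choice of $\beta$ brings the factor $(1-\beta)/\alpha$ of [1] below $\zeta_0/\delta_W$ without making some nondegenerate global minimizer unstable.

**Theorem 3.** Let $W$ be vertex-transitive and $\zeta_0\ge3\mu$. If a rule has rate $\rho$ on $\Pi(\mu,\eta)$ for all $\eta\in[0,\zeta_0-\mu]$, then
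$$1-\rho\le\frac{c_\star\,\delta\mu}{\zeta_0-\mu}.$$
If the rule is RMTracking, with any $\alpha$ and $\beta$, then $1-\rho\le\delta\mu/(\zeta_0-2\mu)$.

**Theorem 4.** Let $\kappa>1$ and $\delta\le\frac12$, and suppose that all eigenvalues of $W$ are at least $\sqrt{2\delta}-1$. Then DPRGT with $\alpha=\delta(1-1/\kappa)^2/L$ has rate $1-\alpha\mu$ on all of $\mathcal F_\mu$.

*Proofs.* See Appendices E and F. ∎

## V. Example: Eigenvector Problems on a Ring

The experiments of [1] use a ring of 16 agents. Consider any ring with $n\ge8$ and weights $1/3$, and let $\zeta=\infty$. Then $\delta=\frac23(1-\cos\frac{2\pi}n)\le\frac29$, and the eigenvalues of $W$ are at least $-\frac13$. So Theorems 3 and 4 both apply for $\kappa\ge3$.

The worst-case value of $1-\rho$ for RMTracking thus exceeds that of tuned DPRGT by a factor of at most
$$\frac{\kappa^3}{(\kappa-1)^2(\kappa-2)},$$
uniformly in $n$, $\alpha$ and $\beta$. This is below $1.05$ once $\kappa\ge100$. For fixed $n$, Theorems 1, 2 and 4 give
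$$\frac{\gamma_{\rm cl}}{\gamma_{\rm gt}}\to1,\qquad\frac{\gamma_{\rm all}}{\gamma_{\rm gt}}\to c_\star\qquad(\kappa\to\infty).$$
These worst-case statements are consistent with the experiments of [1], which use statistically similar local data and a common $\alpha$.

## VI. Conclusion

We determined the best worst-case local rate that linear time-invariant momentum can give the tracking scheme of [1] as $\mu\to0$, when local Hessians may differ and be indefinite. On the rings above, classical momentum gains nothing to first order, and the best rule gains exactly $c_\star=1.665\ldots$ Our positive results are local. Global convergence of the near-optimal rules, non-isolated minimizers and time-varying rules are not treated here.

## Appendix

Put $q=u/G$. At points with $z\ne1$ and $q(z)\ne0,\infty$, divide the block rows of $\Delta$ by $G$ and $uG$. For $\Pi(h,\eta)$ this gives
$$T(z,\eta)=q(z)\,(I+D/u)^2+hI+\eta\mathbf E,$$
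which is singular exactly when $\Delta(z)$ is.

### A. Proof of Lemma 2

Let $\rho=1-r\tau\mu$, with $\mu$ so small that $\rho>\sigma_2$ and $3\mu\le\zeta_0$. We use Lemma 1(iii) throughout.

*Step 1: omitted values.* Since $G(1)\ne0,\infty$, the function $q$ has a simple zero at $1$. Taking $\eta=0$ shows that $q$ omits $[-\zeta_0,-\mu]$ on $|z|>\rho$.

It also has no zero $z_0\ne1$ there. Suppose otherwise, and take $h=\mu$. Some $b_i$ has norm one, so $\mathbf E$ has the eigenvalue $-1$. Hence $\det T(z_0,\eta)$ vanishes at $\eta=\mu$, but at no other nearby $\eta$. On a small punctured disc around $z_0$, $\det T(z,\eta)\ne0$ for all $\eta$ near $\mu$. So $\det T(\cdot,\mu)$ has an isolated zero and is a uniform limit of zero-free functions. This contradicts Hurwitz's theorem.

*Step 2: nondegeneracy.* On $(1,\infty)$, $q$ is a continuous path in $\mathbb R\cup\{\infty\}$ that avoids $0$ and $-\mu$ and tends to $\infty$. It therefore never enters $[-\mu,0]$. In particular, $G(1)>0$.

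Let $z_1=1+\tau\mu$, and suppose $|q(z_1)|\le\varepsilon\mu$ with $\varepsilon<1$. Then $q(z_1)>0$, so for $h=\mu$ the symmetric matrix $T(z_1,0)$ is positive definite. It stays nonsingular, hence positive definite, up to $\eta=\zeta_0/2$. Its quadratic form on the span of $\mathbf a_0,\mathbf a_1$ has positive determinant, which gives
$$\frac{\zeta_0^2}4\|\mathbf a_1\|^2\le2\mu\Big(\varepsilon\mu\big(1+\tfrac2{\tau\mu}\big)^2+\mu\Big).$$
The right side tends to $8\varepsilon/\tau^2$. So for a small fixed $\varepsilon>0$, we have $|q(z_1)|>\varepsilon\mu$ for all small $\mu$.

*Step 3: compactness.* The meromorphic functions $Q_\mu(w)=q(1+\tau\mu w)/\mu$ omit $[-\zeta_0/\mu,-1]$ on $\Omega_r$. By Montel's theorem, a subsequence converges locally uniformly in the spherical metric to some $Q$. We have $Q(0)=0$ and $|Q(1)|\ge\varepsilon$, so $Q$ is not constant.

By Hurwitz's theorem, $Q$ omits $(-\infty,-1]$. Being an open map, it also omits $\infty$. By Hurwitz's theorem and Step 1, its only zero is a simple one at $0$. Thus the profiles $w/Q_\mu$ converge locally uniformly to the analytic zero-free function $p=w/Q$. This function is real on $(-r,\infty)$, and positive there because $G_\mu(1)>0$.

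*Step 4: condition (6).* Fix $h'\ge1$ and $\theta\in[0,1]$, and use the problem $\Pi\big(h'\mu,\sqrt\theta(\zeta_0-h'\mu)\big)$. Define a symmetric matrix $\Sigma$ by
$$\langle\xi,\Sigma\xi\rangle=\delta_W^2\,\|D^\dagger(E_i\xi)_i\|^2 .$$
By (2), its largest eigenvalue is $1$, attained at the first basis vector.

At $z=1+\tau\mu w$, the lower right block of $\Delta$ tends to $D^2$, which is invertible on the disagreement space. The corresponding Schur complement is nonsingular. Divided by $\tau\mu$, it converges locally uniformly to
$$(w+h'p)I-\theta wp^2\,\Sigma .$$
The determinant of this limit is nonzero at $w=0$, and hence on all of $\Omega_r$ by Hurwitz's theorem. Therefore $w+h'p-\theta wp^2\ne0$, which is (6). ∎

### B. Proof of Lemma 4

Choose $\sigma\in(r/c_\star,1)$ and put $p_1(w)=\sigma p_\star(w/\sigma)$. The expression (6) for $p_1$ at $(w,\theta)$ equals that for $p_\star$ at $(w/\sigma,\theta\sigma^2)$. So $p_1$ is zero-free and satisfies (6) on $\overline\Omega_r$, and it tends to $\sigma$ at infinity.

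Let $\mathcal D$ be the closed disc with diameter $[\varepsilon,1]$. Choose $\nu>0$ such that the closed $2\nu$-neighborhood $\mathcal K$ of $\sigma\mathcal D$ lies in $\{|y|<1,\ \operatorname{Re}y>0\}$. For $y\in\mathcal K$ and $\theta\in[0,1]$,
$$\operatorname{Re}(1/y-\theta y)=(|y|^{-2}-\theta)\operatorname{Re}y>0 .$$
By compactness, $|\arg(1/y-\theta y)|\le\vartheta$ for some $\vartheta<\pi/2$. Choose $R$ such that $|\arg w|<\pi-\vartheta$ and $|p_1(w)-\sigma|\le\nu$ for all $w\in\overline\Omega_r$ with $|w|\ge R$. At such points, any value $p(w)\in\mathcal K$ satisfies (6).

The map $w\mapsto\frac{w+r-1}{w+r+1}$ sends $\overline\Omega_r\cup\{\infty\}$ onto the closed unit disc. Taking Fejér means, we can approximate $p_1$ uniformly by a real polynomial $p_2$ in this variable. Set
$$p(w)=p_2(w)\,\frac{\Lambda+\varepsilon w}{\Lambda+w}.$$
The last factor maps $\operatorname{Re}w\ge0$ into $\mathcal D$. As $\Lambda\to\infty$, its distance to $\mathcal D$ tends to zero uniformly on $\overline\Omega_r$, and it tends to $1$ uniformly on $|w|\le R$.

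Take $p_2$ close to $p_1$ and $\Lambda$ large. On the part of $\overline\Omega_r$ with $|w|\ge R$, we then have $p(w)\in\mathcal K$. On the compact part with $|w|\le R$, $p$ is close enough to $p_1$ to be zero-free and satisfy (6). Finally, the poles of $p$ lie outside $\overline\Omega_r$, and $p(\infty)=\varepsilon p_2(\infty)\in(0,\varepsilon)$. ∎

### C. Proof of Theorem 1

Lemmas 2 and 3 give $\limsup\gamma_{\rm all}/(\tau\mu)\le c_\star$, using only the problems satisfying (5).

For the converse, fix $r\in(0,c_\star)$. There is a constant $C_W$ such that, on the disagreement space,
$$\max\{1,|u|\}\,\|(u+D)^{-2}\|\le C_W\qquad\text{for }|z|\ge(1+\sigma_2)/2 .$$
Choose $\varepsilon\in(0,1)$ with $2\tau\varepsilon L\le\min\{\frac14,\frac1{5C_W}\}$. Take $p$ from Lemma 4 and set
$$G(z)=\tau\,p\Big(\frac{z-1}{\tau\mu}\Big),\qquad\rho=1-r\tau\mu .$$
The poles of $p$ have real part less than $-r$. So for small $\mu$, $G$ is a rule and $\mathcal S$ lies in $|z|\le\rho$. By Lemma 1(ii), it suffices to show that, for small $\mu$, $\Delta$ is nonsingular on $|z|>\rho$ for every problem in $\mathcal F_\mu$.

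Suppose that this fails along a sequence $\mu\to0$, at points $z=1+\tau\mu w$. After passing to a subsequence, either $w\to w_0\in\overline\Omega_r$ or $w\to\infty$. In the first case $uG\to0$. In the second, $G\to\tau p(\infty)>0$, so eventually $|G|\le2\tau\varepsilon$. In both cases the block $(u+D)^2+uGH_\perp$ eventually has an inverse of norm at most $2C_W$.

A kernel vector of $\Delta(z)$ can therefore be normalized so that $\|\hat\xi\|=1$. Eliminating $\boldsymbol\xi_\perp$ gives
$$u+Gh=uG^2S, \tag{10}$$
where
$$h=\langle\hat\xi,\bar H\hat\xi\rangle\in[\mu,L],\qquad S=\big\langle B\hat\xi,\,((u+D)^2+uGH_\perp)^{-1}B\hat\xi\big\rangle,\qquad |S|\le2C_WL^2 .$$

*Case $w\to w_0$.* Dividing (10) by $G\mu$ gives
$$\frac{w}{p(w)}-\tau^2S\,wp(w)=-\frac h\mu\in(-\infty,-1].$$
The left side is bounded, so $h=O(\mu)$ and $\|\bar H\hat\xi\|^2\le Lh\to0$. The blocks of $B\hat\xi$ thus have norm at most $\zeta_0+o(1)$, and they sum to zero. Since $S=\|D^\dagger B\hat\xi\|^2+o(1)$, (2) shows that $\tau^2S\to\theta\in[0,1]$ along a subsequence. The limit contradicts (6) at $w_0$.

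*Case $w\to\infty$.* By the choice of $\varepsilon$, (10) gives $|u+Gh|\le|u|/10$. Hence $\frac9{10}|u|\le|G|h\le\frac14$. Since $\arg G\to0$, eventually $\operatorname{Re}u\le-\frac34|u|$. Then
$$|z|^2=1+2\operatorname{Re}u+|u|^2\le1-|u|,$$
so $|z|\le1-\tau\mu|w|/2<\rho$, a contradiction. ∎

### D. Proof of Theorem 2

We use an elementary fact: a monic real polynomial with no zero in $\Omega_r$ has nonnegative Taylor coefficients at $-r$. This follows by splitting it into real linear and quadratic factors.

(i) Suppose that classical rules have rate $1-r\tau\mu$ on $\mathcal F_\mu$ along a sequence $\mu\to0$, with $r>1$. Since $N(1+\tau\mu w)\to1$ locally uniformly, the reciprocal of the admissible limit $p$ from Lemma 2 is affine with nonnegative coefficients.

If $p$ is constant, (6) with $\theta=0$ gives $p\ge r>1$. Then (6) with $\theta=1$ fails for large $w>0$.

Otherwise $p=A/(w+\omega)$ with $A,\omega>0$. By (6) with $\theta=0$ and $\theta=1$, neither
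$$U(w)=w(w+\omega)+A\qquad\text{nor}\qquad P(w)=U(w)(w+\omega)-A^2w$$
has a zero in $\Omega_r$. Put $g=\omega-r$. From $U'(-r)\ge0$ and $U(-r)\ge0$, we get $g\ge r$ and $A\ge rg>1$. Hence $A^2-A\ge r^2g^2-rg$, and
$$P'(-r)=g^2-2rg+A-A^2\le(1-r^2)g^2-rg<0 .$$
This is a contradiction.

(ii) For real $z>1$ we have $G>0$. The matrix $T$ is then real symmetric, and it is positive definite for large $z$. First take $h=0$ and $\eta=\zeta_0$. As $u\downarrow0$, the quadratic form of $T$ at $\mathbf a_0-uG(1)\zeta_0(D^\dagger)^2\mathbf a_1$ equals
$$u\Big(\frac1{G(1)}-\frac{G(1)}{\tau^2}\Big)+O(u^2).$$
Since $G(1)=\alpha/(1-\beta)>\tau$, this is negative for some $u>0$. At that $u$, it remains negative for $h=\mu$ and $\eta=\zeta_0-\mu$ when $\mu$ is small. Hence $T$ is singular at some real $z>1$, and Lemma 1(i) applies. ∎

### E. Proof of Theorem 3

In this proof, $r=1-\rho$ and $Z=\zeta_0-\mu$. Both claimed bounds are less than $2\delta$, and a rule with rate $\rho$ has every larger rate. We may therefore assume $r\le2\delta$.

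By (3), $\mathbf E$ exchanges $\mathbf a_0$ and $\mathbf a_1$, so their span is invariant under $T$. The determinant of $T$ on it is $\Psi-\eta^2$, where
$$\Psi(z)=(q+\mu)\Big(q\,\frac{(u+\delta)^2}{u^2}+\mu\Big).$$
By Lemma 1(iii), $\Psi$ omits $[0,Z^2]$ on $|z|>\rho$, apart from finitely many points. It has a simple pole at $1$, so it is nonconstant and hence an open map. There are therefore no exceptional points.

*General rules.* It follows that $q\ne-\mu$ on $|z|>\rho$. Also $q\neq0$ there for $z\ne1$, because $\mu\le Z$. As in Step 2 of Appendix A, $G(1)>0$. Hence $-\mu<q<0$ on $(\rho,1)$. On this interval $\Psi$ is finite and nonzero, and it tends to $-\infty$ at $1$. Since $|u|\le2\delta$ there,
$$-\frac{\mu^2\delta^2}{4u^2}\le\Psi<0 .$$

The function $\sqrt{1-Z^2/\Psi}$ maps $\{|z|>\rho\}\cup\{\infty\}$ into the right half-plane and equals $1$ at $z=1$. The map $z\mapsto\frac{(z-\rho)(1+\rho)}{(z+\rho)(1-\rho)}$ sends this domain conformally onto the right half-plane and fixes $1$. It sends $z=\rho+ra$ into $[a,1)$. At that point $|u|=r(1-a)$, and the Schwarz–Pick lemma gives $1-Z^2/\Psi\le a^{-2}$. Therefore
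$$4\Big(\frac{rZ}{\delta\mu}\Big)^2(1-a)^2\le a^{-2}-1 .$$
As in (9), $rZ/(\delta\mu)\le c_\star$.

*RMTracking.* Here $\Psi=UV/(\alpha^2u)$, where
$$U=u(u+1-\beta)+\alpha\mu,\qquad V=(u+1-\beta)(u+\delta)^2+\alpha\mu u .$$
Since $UV\ne0$ at $u=0$, the monic polynomials $U$ and $P=UV-\alpha^2Z^2u$ have no zero $u\in\Omega_r$. Put $g=1-\beta-r$. The fact from Appendix D gives $U'(-r)=g-r\ge0$. Writing $\alpha\mu=Ag$, it also gives $U(-r)=g(A-r)\ge0$. Moreover,
$$V(-r)\le g\delta^2,\qquad V'(-r)\le\delta^2+2g\delta+Ag .$$
Dividing the inequality $P'(-r)\ge0$ by $g^2$ now yields
$$\frac{A^2Z^2}{\mu^2}\le\delta^2\,\frac{g+A-2r}{g}+(A-r)(2\delta+A)\le A^2\Big(\frac\delta r+1\Big)^2 .$$
The last step uses $A\ge r$ and $(g+A-2r)/g\le A/r\le A^2/r^2$. Thus $r\le\delta\mu/(Z-\mu)$. ∎

### F. Proof of Theorem 4

Put $\ell=\alpha L=\delta(1-1/\kappa)^2$ and $r=\alpha\mu\le\delta/\kappa$. Then $\sigma_2\le1-r$, and
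$$(\delta-r)^2\ge\delta\ell,\qquad(\sqrt{2\delta}-r)^2\ge2\ell. \tag{11}$$
The matrix $\Delta(1)$ is block triangular and nonsingular. For $z\ne1$, a unit vector in the kernel of $\Delta(z)$ satisfies
$$(u+D)^2\boldsymbol\xi=-\alpha u\mathbf H\boldsymbol\xi,\qquad\text{and so}\qquad\|(z-W)^2\boldsymbol\xi\|\le\ell|u|. \tag{12}$$
By Lemma 1(ii), it suffices to exclude this for $|z|>1-r$.

*Nonreal $z$.* Pairing (12) with $\boldsymbol\xi$ shows that $u$ is a root of a monic real quadratic with constant term $\|D\boldsymbol\xi\|^2$. So $|u|=\|D\boldsymbol\xi\|$. Every eigenvalue $\lambda$ of $W$ satisfies $|z-\lambda|^2>\ell(1-\lambda)$. This is clear for $\lambda=1$. For $0\le\lambda\le1-\delta$, it follows from $|z-\lambda|>(1-\lambda)(1-1/\kappa)$. For $\lambda<0$, it follows from $|z-\lambda|>\sqrt{2\delta}-r$ and (11). Hence $\|(z-W)^2\boldsymbol\xi\|>\ell\|D\boldsymbol\xi\|$, contradicting (12).

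*Real $z<-(1-r)$.* For every eigenvalue $\lambda$, monotonicity in $|z|$ and (11) give
$$\frac{(z-\lambda)^2}{|u|}\ge\frac{(|z|-1+\sqrt{2\delta})^2}{|z|+1}>\frac{(\sqrt{2\delta}-r)^2}2\ge\ell .$$
This again contradicts (12).

*Real $z>1$.* The average equation $(u+\alpha\bar H)\hat\xi=-\alpha B^*\boldsymbol\xi_\perp$ gives $u\|\hat\xi\|\le\ell\|\boldsymbol\xi_\perp\|$. In particular, $\boldsymbol\xi_\perp\ne0$. Then (12) gives $(u+\delta)^4\le\ell^4+\ell^2u^2$, which is false because $\ell<\delta$.

*Real $z\in(1-r,1)$.* The symmetric matrix $(u+D)^2/u+\alpha\mathbf H$ has the positive definite average block $u+\alpha\bar H$. Its disagreement block is negative definite, because $(\delta-r)^2/r>\ell$ by (11). Such a matrix is nonsingular. ∎
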